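\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sN}{\mathscr{N}}

\title{Functional Graphical Model Structure Learning at the Minimax Rate via Balanced Neighborhood Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A functional graphical model records the conditional independences among $p$ random functions. Known guarantees for learning its graph rest on eigenvalue, irrepresentability or truncation bias conditions. We show that for Gaussian functions with Hilbert--Schmidt regression operators none of these conditions is needed, and we determine the minimax rate. Suppose that the functions have bounded second moments and that the regression operators at each node have bounded norms summing to at most $L$. Then order $\Delta^{-3/2}\sqrt{\log p}+L^2\Delta^{-1}\log p$ observations suffice to select no false edge and every edge that explains variance at least $\Delta$. For large $p$ this is also necessary. The procedure uses no function basis, and it adapts to any faster decay of the covariance eigenvalues at the optimal rate. A semidefinite version runs in polynomial time and multiplies the first term by $L^2$, so it is minimax optimal for exact graph recovery when $L$ is bounded. We prove that polynomial statistics of degree $O(\log p)$ cannot avoid this extra factor.
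\end{abstract}

\section{Introduction}

In neuroimaging and in longitudinal studies, one observation often consists of many curves. A functional graphical model assigns a node to each curve, and joins two nodes when their curves are dependent given all the others \citep{Qiao2019}. Learning this graph is difficult for two reasons: the number of nodes $p$ can exceed the sample size, and each node is infinite dimensional.

\citet{Zhao2024} extended the neighborhood selection method of \citet{MB2006} to Gaussian functions with Hilbert--Schmidt regression operators. They project the curves on $M$ basis functions and threshold a group lasso estimate. For a node of degree $s$, their recovery theorem asks for at least
\begin{equation}\label{eq:source}
n\gtrsim \frac{M^4s^2\log p}{\kappa^2}+\frac{s(M^2+\log p)}{\kappa\nu^2},
\qquad \nu=\tau-\frac{24\sqrt s\,\omega}{\sqrt\kappa}>0 .
\end{equation}
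Here $\kappa$ is a smallest eigenvalue of the covariance of the scores, $\tau$ is the smallest norm of a truncated regression block, and $\omega$ measures the truncation bias. The requirement $\nu>0$ restricts the model and the basis, whatever the sample size. An estimated basis needs a further assumption on its accuracy.

We keep their two structural assumptions, Hilbert--Schmidt regression operators and bounded second moments, and drop the others. We measure an edge by the variance $\Delta_{jk}$ of function $j$ that only function $k$ can explain. This quantity involves no basis and is positive exactly on the edges. Let $\sigma_{k1}\ge\sigma_{k2}\ge\cdots$ be the covariance eigenvalues of function $k$. Suppose that the regression operators have bounded norms whose sum at each node is at most $L$. With high probability, our procedure selects no false edge and selects every edge with
\begin{equation}\label{eq:intro}
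\Delta_{jk}\gtrsim\min_{M\ge1}\Big\{\sigma_{k,M+1}+\frac{\sqrt{M\log p}}{n}\Big\}+\frac{L^2\log p}{n}.
\end{equation}

The method tests each regression block without estimating it. To examine the pair $(j,k)$, we set node $j$ aside and look for an $n\times n$ weight matrix that is sensitive to node $k$ and balanced on the remaining nodes. If the edge is absent, such weights exist, and every choice of them is also balanced on node $j$. If the edge is strong, no choice is.

The paper makes three contributions. First, it gives exact graph recovery with no eigenvalue lower bound, irrepresentability condition, bias condition, degree bound or choice of basis. Second, it proves that \eqref{eq:intro} is the minimax rate for large $p$, jointly in $n$, $p$, $L$ and the eigenvalue decay. Third, it gives a polynomial-time version in which $\sqrt{M\log p}$ becomes $L^2\sqrt{M\log p}$, together with a matching lower bound for low-degree polynomials. In the settings of Section~\ref{sec:fixed}, where a direct comparison is possible, this version removes the first term of \eqref{eq:source} and replaces $M^2$ by $\sqrt{M\log p}$ in the second.

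\subsection{Related Work}

The closest work is \citet{Zhao2024}. The guarantees of \citet{Qiao2019}, \citet{Zapata2022} and \citet{Solea2022} concern principal component scores and use irrepresentability conditions. \citet{Waghmare2025} avoid both truncation and Hilbert--Schmidt regression operators, but assume incoherence and regularity of the correlation operator. Most recently, \citet{Li2026} obtained minimax rates for estimating interaction operators in an exponential family with a known Gaussian reference measure. Their graph recovery result requires irrepresentability, bounded degree and smooth interactions, and it pays the estimation cost $(M^2+\log p)/n$ for each block. These papers measure edges in other norms, so their signal conditions are not nested with ours. None of their guarantees covers the class studied here, and we know of no earlier matching upper and lower bounds for recovering the graph of infinite dimensional Gaussian functions.

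The first part of \eqref{eq:intro} is a nonparametric testing rate. \citet{Hilgert2013} derived such a rate for a scalar response and one functional predictor. Their test is proved to attain it when $M\le n^{1/4}/\log^4n$, a restriction that excludes slowly decaying eigenvalues and is absent here. A factor $\sqrt{\log p}$ of the same kind appears in sparse additive models \citep{Butucea2017}. Those problems have no correlated functional nuisance. With such a nuisance, some restriction on the model is unavoidable \citep{Lundborg2022}. For scalar nodes, recovery without incoherence goes back at least to \citet{Cai2011}, and recovery without any condition number bound to \citet{Misra2020}.

Our weights are a quadratic analogue of the linear debiasing weights of \citet{Zhang2014} and \citet{Javanmard2014}. As in \citet{Armstrong2020}, the bias is controlled through a known bound on the nuisance coefficients. Certifying a quadratic form on an $\ell_1$ ball by its largest entry is familiar from sparse PCA \citep{Berthet2013}. Our lower bounds borrow the device of hiding many weak confounders from \citet{Ren2015}, and use the low-degree method \citep{Hopkins2018,Kunisky2019}. \citet{Xie2026} study computational barriers for testing a linear functional in sparse regression.

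\subsection{Notation}

Let $\HH$ be a separable infinite dimensional Hilbert space with orthonormal basis $(\phi_m)$. This basis appears only in the proofs. We write $\|\cdot\|$ for norms of vectors, and $\|\cdot\|_{\HS}$, $\|\cdot\|_{\op}$ for the Hilbert--Schmidt and operator norms. For a positive semidefinite $n\times n$ matrix $W$, a vector $f\in\mathbb R^n$ and an operator $F:\HH\to\mathbb R^n$, put $\|f\|_W=\|W^{1/2}f\|$ and $\|F\|_W=\|W^{1/2}F\|_{\HS}$. For families of vectors or operators, put $|h|_1=\sum_l\|h_l\|$ and $|D|_1=\sum_l\|D_l\|_{\HS}$. The letters $C,c$ denote positive universal constants that may change between occurrences. The universal constants $c_0,c_1,c_2,C_*$ are fixed, and $c_0$ is that of Lemma~\ref{lem:dev}.

\subsection{Outline of the Paper}

Section~\ref{sec:method} describes the model and the procedure, and Section~\ref{sec:opt} its computation. Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:concl} records what remains open. All proofs are in the appendices.

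\section{Methodology}\label{sec:method}

\subsection{Functional Graphical Model}

Let $g=(g_1,\dots,g_p)$, $p\ge2$, be a centered Gaussian element of $\HH^p$. Its covariance may be degenerate, so finite dimensional data are included. The edge set $E$ consists of the pairs $\{j,k\}$ for which $g_j$ and $g_k$ are dependent given the other functions. Let $\sN_j$ be the set of neighbors of $j$.

\begin{assump}\label{as:hs}
There are numbers $R,L\ge1$ and Hilbert--Schmidt operators $\sB_{jk}$ such that, for every $j$,
\[
\E[g_j\mid g_{-j}]=\sum_{k\in\sN_j}\sB_{jk}g_k,\qquad
\max_k\|\sB_{jk}\|_{\HS}\le R,\qquad \sum_k\|\sB_{jk}\|_{\HS}\le L .
\]
We set $\sB_{jk}=0$ for $k\notin\sN_j$.
\end{assump}

\begin{assump}\label{as:mom}
$\E\|g_j\|^2\le1$ for every $j$.
\end{assump}

These are the first two assumptions of \citet{Zhao2024}, with their identification of $\sN_j$ as the support of the regression. We have given names to the norms and rescaled all functions by a common constant. Assumption~\ref{as:mom} implies that the covariance eigenvalues of $g_k$ satisfy $\sigma_{km}\le1/m$.

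For an ordered pair $(j,k)$, write $J=\{1,\dots,p\}\setminus\{j,k\}$ and define the signal strength
\begin{equation}\label{eq:Delta}
\Delta_{jk}=\E\big\|\E[g_j\mid g_{-j}]-\E[g_j\mid g_J]\big\|^2
=\E\big\|\sB_{jk}g_k-\E[\sB_{jk}g_k\mid g_J]\big\|^2 .
\end{equation}
This is the increase in the prediction error for $g_j$ when $g_k$ is withheld. By Gaussianity, $\Delta_{jk}>0$ if and only if $k\in\sN_j$.

\subsection{Balanced Neighborhood Selection}\label{sec:proc}

We observe $2n$ independent copies of $g$ and split them into a main half and an auxiliary half. The \emph{data operator} of a random element $x$ with copies $x_1,\dots,x_n$ is
\[
X:\HH\to\mathbb R^n,\qquad Xh=n^{-1/2}(\langle x_i,h\rangle)_{i\le n}.
\]
Thus $X^*X$ is the empirical covariance, $\|X\|_{\HS}^2=n^{-1}\sum_i\|x_i\|^2$, and $Dx$ has data operator $XD^*$. Let $G_l$ be the data operator of $g_l$ on the main half. A prime marks the auxiliary half. Let $\hat\sigma_{k1}\ge\hat\sigma_{k2}\ge\cdots$ be the eigenvalues of $G_k^*G_k$.

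Fix $\delta\in(0,1)$ and put $t=\log(10p^2/\delta)$. The procedure has an \emph{exact} version and a \emph{semidefinite} version, with noise levels
\begin{equation}\label{eq:psi}
\psi(M)=\frac{\sqrt{Mt}+L^2t}{n}\quad\text{(exact)},\qquad
\psi(M)=\frac{L^2(\sqrt{Mt}+t)}{n}\quad\text{(semidefinite)}.
\end{equation}
Given a dimension $M\ge1$, write $\psi=\psi(M)$ and $\alpha=M/n$. Each ordered pair $(j,k)$ is treated in three steps.

\paragraph{Step 1: preliminary fit.}
Let $\hat D=(\hat D_l)_{l\in J}$ minimize $\|G_j'-\sum_{l\in J}G_l'D_l^*\|_{\HS}^2$ over $|D|_1\le2RL$, up to an additive error $1/n$. Form the residual $Z=G_j-\sum_{l\in J}G_l\hat D_l^*$ on the main half.

\paragraph{Step 2: balancing weights.}
Look for symmetric $n\times n$ matrices $W,Q$ and operators $A=(A_l)_{l\in J}$ such that, with $U=G_k-\sum_{l\in J}G_lA_l^*$,
\begin{gather}
0\preceq W\preceq I,\qquad 0\preceq Q\preceq I,\qquad \tr W\le M,\qquad |A|_1\le L,\label{eq:C1}\\
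U^*U+G_k^*QG_k\preceq 64\,G_k^*WG_k+c_1(\hat\sigma_{k,M+1}+\psi)I,\label{eq:C2}\\
\|f\|_W^2\le2\alpha\|f\|_Q^2+c_1\psi L^{-2}|h|_1^2\quad\text{for all }h\in\HH^J\text{ and }f=\textstyle\sum_{l\in J}G_lh_l .\label{eq:C3}
\end{gather}
The semidefinite version replaces \eqref{eq:C3} by the following constraint, which implies it:
\begin{equation}\label{eq:C4}
\max_{l,l'\in J}\|G_l^*(W-\alpha Q)G_{l'}\|_{\op}\le c_1\psi L^{-2}.
\end{equation}
A feasible point is chosen by any measurable rule that uses only $(G_l)_{l\ne j}$.

\paragraph{Step 3: decision.}
Put $k$ in $\hat\sN_j$ if Step 2 is infeasible, or if
\begin{equation}\label{eq:T}
T:=\|Z\|_W^2-\frac{\tr W}{n}\|Z\|_{\HS}^2>c_2R^2\psi .
\end{equation}
The estimated edge set $\hat E$ contains $\{j,k\}$ if $k\in\hat\sN_j$ or $j\in\hat\sN_k$.

\medskip
Constraint \eqref{eq:C2} makes $W$ capture the variation of $g_k$ that remains after a regression on $g_J$. Constraint \eqref{eq:C3} says that $W$ captures little more of the other nodes than a random projection of rank $M$ would. The matrix $Q$ allows the weights to ignore the directions of $\mathbb R^n$ in which the predictable part of $g_k$ is concentrated. The dimension $M$ only limits the trace of $W$. No curve is truncated, which is why no bias condition arises.

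\subsection{Selection of Tuning Parameters}

The dimension may be fixed in advance. Alternatively, for all pairs $(j,k)$ with a given $k$, one may use
\begin{equation}\label{eq:Mhat}
\hat M_k=\min\{M\ge1:\hat\sigma_{k,M+1}\le(1+c_0)^2\psi(M)\}.
\end{equation}
The only inputs are then $\delta$ and the bounds $R,L$. The constants $c_1,c_2$ are fixed in Appendix~\ref{app:common}, and we have not tried to optimize them.

\section{Optimization Algorithm}\label{sec:opt}

Both optimization problems are finite dimensional. Let $\Pi_l$ be the projection on the span of the main-half curves at node $l$. Replacing $A_l$ by $\Pi_kA_l\Pi_l$ turns $U$ into $U\Pi_k$ and preserves \eqref{eq:C1} and \eqref{eq:C2}. The same reduction applies in Step 1. Every operator can therefore be represented by a matrix of order at most $2n$, computed from the inner products between curves at the same node.

In the semidefinite version, let $\Phi(W,Q,A)$ be the larger of two numbers: the top eigenvalue of the left side minus the right side of \eqref{eq:C2}, and the left side minus the right side of \eqref{eq:C4}. The function $\Phi$ is convex. On the set \eqref{eq:C1}, its Lipschitz constant is polynomial in $p$, $L$ and $\max_l\|G_l\|_{\HS}$. Projection on that set amounts to thresholding eigenvalues and block norms. The projected subgradient method therefore minimizes $\Phi$ to accuracy $1/n$ in polynomially many operations, and it solves Step 1 as well.

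We report infeasibility when the value found is positive. This does not affect the guarantees, because the proof shows that $\min\Phi\le-1/n$ for all non-edges on the event of interest. The exact version is also convex, but it has infinitely many constraints and we do not claim that it is efficient.

\section{Theoretical Properties}\label{sec:theory}

Theorems~\ref{thm:fixed} and~\ref{thm:adapt} hold for both versions, each with its own $\psi$ from \eqref{eq:psi}.

\subsection{Prior Fixed Dimension}\label{sec:fixed}

\begin{theorem}[Neighborhood Recovery with Prior Fixed Dimension]\label{thm:fixed}
Let Assumptions~\ref{as:hs} and~\ref{as:mom} hold, let $M\ge1$, and let $n\ge CL^2(M+t)$. With probability at least $1-\delta$, simultaneously for all $j$,
\[
\Big\{k:\Delta_{jk}\ge C\big(\|\sB_{jk}\|_{\HS}^2\,\sigma_{k,M+1}+R^2\psi(M)\big)\Big\}\subseteq\hat\sN_j\subseteq\sN_j .
\]
\end{theorem}
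\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

A poor choice of $M$ can thus cost power, but it does not create false edges. Weak edges may be present, and they do not interfere with the detection of strong ones.

We now compare with \eqref{eq:source}. In \citet{Zhao2024}, $\kappa$ is computed from the scores of the true neighbors only. That definition cannot suffice for a single neighborhood. Indeed, let $x_1,x_2$ be standard normal with correlation $1-\epsilon$, let $e$ be an independent standard normal, and let $y=x_1+e$ or $y=x_2+e$. Both models have $M=s=\kappa=\tau=1$ and $\omega=0$ at node $y$, yet their Kullback--Leibler divergence is $\epsilon$. We therefore read $\kappa$ as referring to all predictors.

Suppose that degrees are at most $s$ and that $\sum_k\|\sB_{jk}\|_{\HS}^2\le R^2$ with $R$ constant, so that $L=R\sqrt s$ is admissible. If the functions lie in the span of $M$ basis functions, then $\sigma_{k,M+1}=0$ and $\Delta_{jk}\ge\kappa\tau^2$ on edges. Theorem~\ref{thm:fixed} gives exact recovery in polynomial time when
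\begin{equation}\label{eq:compare}
n\gtrsim\frac{s(\sqrt{Mt}+t)}{\kappa\tau^2}.
\end{equation}
The condition $n\ge CL^2(M+t)$ is implied, since $\kappa\le1/M$ and $\tau\le R$. For the exact version the numerator is $\sqrt{Mt}+st$.

For infinite dimensional functions, let $\Pi$ be the projection on the $M$ basis functions. Suppose that on edges the conditional covariance of $g_k$ given $g_J$ dominates $\kappa\Pi$, and that $\|\sB_{jk}\Pi\|_{\HS}^2\ge\|\sB_{jk}\|_{\HS}^2/2$. Then $\Delta_{jk}\ge\kappa\max\{\tau^2,\|\sB_{jk}\|_{\HS}^2/2\}$. Hence \eqref{eq:compare} again suffices, with $M$ replaced by the least $M'$ such that $\max_k\sigma_{k,M'+1}\le c\kappa$. One always has $M'\le C/\kappa$, and nothing is required of $\omega$. Without a link of this kind, the signal conditions of the two theorems are not comparable.

\subsection{Data-Dependent Dimension}

\begin{theorem}[Neighborhood Recovery with Data-Dependent Dimension]\label{thm:adapt}
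Let Assumptions~\ref{as:hs} and~\ref{as:mom} hold, let $n\ge CL^2t$, and use the dimensions \eqref{eq:Mhat}. With probability at least $1-\delta$, simultaneously for all $j$,
\[
\Big\{k:\Delta_{jk}\ge CR^2\min_{M\ge1}\{\sigma_{k,M+1}+\psi(M)\}\Big\}\subseteq\hat\sN_j\subseteq\sN_j .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Adaptation to the eigenvalues costs only a constant factor. Evaluating the minimum at one value of $M$ gives a guarantee for the whole graph.

\begin{corollary}[Graph Recovery]\label{cor:graph}
Let Assumptions~\ref{as:hs} and~\ref{as:mom} hold, and let $\max\{\Delta_{jk},\Delta_{kj}\}\ge\Delta$ on every edge, where $0<\Delta\le1$. With $C\ge1$ as in Theorem~\ref{thm:adapt}, put
\[
M_\Delta=\min\Big\{M\ge1:\max_k\sigma_{k,M+1}\le\frac{\Delta}{2CR^2}\Big\}\le\frac{2CR^2}{\Delta}.
\]
The procedure with dimensions \eqref{eq:Mhat} satisfies $\mathbb P(\hat E=E)\ge1-\delta$ as soon as
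\[
n\ge2CR^2\,\frac{\sqrt{M_\Delta t}+L^2t}{\Delta}\quad\text{(exact)},\qquad
n\ge2CR^2L^2\,\frac{\sqrt{M_\Delta t}+t}{\Delta}\quad\text{(semidefinite)}.
\]
\end{corollary}

Every model satisfying the two assumptions meets the signal condition for some $\Delta>0$. In particular, the choices $R=L=\log n$ and $\delta=1/n$ give an estimator that is consistent for every such model.

\subsection{Lower Bounds}

Let $\bar\sigma$ be a non-increasing sequence with $\bar\sigma_1=1$ and $0\le\bar\sigma_m\le1/m$. Let $\mathcal P(\bar\sigma,L)$ be the set of laws that satisfy Assumptions~\ref{as:hs} and~\ref{as:mom} with $R=1$ and have $\sigma_{km}\le\bar\sigma_m$ for all $k,m$. The choice $\bar\sigma_m=1/m$ adds no restriction. Put $\ell=\log p$ and
\[
\Delta^*(L)=\min_{M\ge1}\Big\{\bar\sigma_{M+1}+\frac{\sqrt{M\ell}+L^2\ell}{n}\Big\}.
\]

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $p\ge C$ and $n\ge L^2\ell$. Let $\hat\sN_1$ be any estimator based on $2n$ observations.
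\begin{enumerate}
\item[(a)] We have $\mathbb P(\hat\sN_1\ne\sN_1)\ge1/3$ under some law in $\mathcal P(\bar\sigma,1)$ whose graph is either empty or a single edge $\{1,k\}$ with $\Delta_{1k}\ge c\Delta^*(1)$.
\item[(b)] If $p\ge n^3$, then under some law in $\mathcal P(\bar\sigma,L)$ the statement
$\{k:\Delta_{1k}\ge c\Delta^*(L)\}\subseteq\hat\sN_1\subseteq\sN_1$
fails with probability at least $1/3$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For fixed $\delta$ we have $t\asymp\ell$. By part (a), the polynomial-time version is minimax optimal for exact recovery when $L$ is bounded, which includes all graphs of bounded degree in the class. By part (b), the guarantee of Theorem~\ref{thm:adapt} for the exact version is optimal for every $L$. The next result concerns the gap between the two versions.

\begin{theorem}[Low-Degree Lower Bound]\label{thm:lowdeg}
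Let $p\ge\max\{C,n^3\}$, $n\ge L^2\ell$ and $d\ge1$. There are a law $P_0\in\mathcal P(\bar\sigma,L)$ with empty graph and a prior on laws in $\mathcal P(\bar\sigma,L)$ with
\[
\Delta_{12}\ge c\min_{M\ge1}\Big\{\bar\sigma_{M+1}+\frac{L^2\ell\,(1+\sqrt{M/d})}{n}\Big\}
\]
such that every polynomial $f$ of degree at most $d$ in the coordinates of the $2n$ observations satisfies
\[
|\bar\E f-\E_0f|\le Cp^{-1/10}\sqrt{\Var_0f}.
\]
Here $\bar\E$ is the expectation when the law is drawn from the prior.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lowdeg}.\end{proof}

For $d\asymp\log p$, the usual proxy for polynomial time, this signal level equals the guarantee of the semidefinite version up to a constant. As an example, let $\bar\sigma_m=m^{-\beta}$ with $\beta\ge1$. The minimax rate and the semidefinite rate are then, respectively,
\[
\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{2\beta}{2\beta+1}}+\frac{L^2\log p}{n}
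\qquad\text{and}\qquad
\Big(\frac{L^2\sqrt{\log p}}{n}\Big)^{\frac{2\beta}{2\beta+1}}+\frac{L^2\log p}{n}.
\]
The case $\beta=1$ gives the sample sizes in the abstract. For nodes of bounded dimension the two rates agree, so the gap comes from the functional nature of the data.

\section{Conclusion}\label{sec:concl}

Hilbert--Schmidt regression operators and bounded second moments are enough to learn a Gaussian functional graphical model, and the optimal rate is a testing rate plus $L^2\log p/n$. Two limits of the lower bounds should be kept in mind. The dependence on $L$ is proved optimal for large $p$ and when weak edges are allowed; it may be improvable if every edge is known to be strong. Also, Theorem~\ref{thm:lowdeg} concerns polynomials and is only evidence about general efficient algorithms. Our results are theoretical, and a practical calibration of the constants is left open.

\appendix

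\section{Technical Proofs}

\subsection{A General Guarantee for the Procedure}\label{app:common}

Write $g_k=\mu_k+e_k$ with $\mu_k=\E[g_k\mid g_{-k}]$. The residual $e_k$ is Gaussian and independent of $g_{-k}$. Its covariance is dominated by that of $g_k$, so its eigenpairs $(v_{km},\varphi_{km})$ satisfy $v_{km}\le\sigma_{km}$. Let $E_k$ be the data operator of $e_k$.

Fix deterministic integers $M_{0k}\ge1$, and let $e_k^>$ be the part of $e_k$ orthogonal to $\varphi_{k1},\dots,\varphi_{kM_{0k}}$. Let $\mathcal E$ be the event that the conclusions of Lemma~\ref{lem:dev} hold, on each half of the sample, for the $4p$ elements $g_k,\mu_k,e_k,e_k^>$. It fails with probability at most $2e^{-t}$. On $\mathcal E$, for all $k,m,M$,
\begin{equation}\label{eq:eig}
\big|\hat\sigma_{km}^{1/2}-\sigma_{km}^{1/2}\big|\le c_0\sqrt{t/n}\le c_0\sqrt{\psi(M)} .
\end{equation}

\begin{proposition}\label{prop:main}
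The constants $c_1,c_2,C_*$ can be chosen so that the following holds under Assumptions~\ref{as:hs} and~\ref{as:mom}. Let $n\ge C_*L^2t$. Suppose that the dimension $M_k$ used for the pairs $(j,k)$ is a function of $G_k$, and that on $\mathcal E$
\begin{equation}\label{eq:Mcond}
M_{0k}\le M_k\le\frac{n}{\max\{C_*,L^2\}},\qquad
\sigma_{k,M_{0k}+1}\le(1+2c_0)^2\{\hat\sigma_{k,M_k+1}+\psi(M_k)\}.
\end{equation}
Put $\eta_{jk}=\|\sB_{jk}\|_{\HS}^2\sigma_{k,M_k+1}+R^2\psi(M_k)$. Then, with probability at least $1-\delta$, the event $\mathcal E$ holds and $\{k:\Delta_{jk}\ge C\eta_{jk}\}\subseteq\hat\sN_j\subseteq\sN_j$ for all $j$.
\end{proposition}

\begin{proof}
We omit node indices from $M$, $M_0$ and $\eta$, and write $\sB=\sB_{jk}$. In both versions $\psi\ge(\sqrt{Mt}+L^2t)/n$.

\medskip\noindent\emph{Part 1: the good event.}
By Lemma~\ref{lem:chi} and $n\ge8t$, the bounds
\begin{equation}\label{eq:E1}
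\|G_l\|_{\HS}^2\le2,\qquad\|G_l'\|_{\HS}^2\le2,\qquad\|(G_l')^*E_j'\|_{\HS}^2\le10t/n\quad(l\ne j)
\end{equation}
hold for all $l,j$ outside an event of probability $(2p+p^2)e^{-t}$. For the last bound, condition on $G_l'$. Then $(G_l')^*E_j'$ is a centered Gaussian element with second moment at most $\|G_l'\|_{\HS}^2/n$.

Next fix $k$. Let $F_k$ be the data operator of $\mu_k$. Let $Q_0$ be the projection of $\mathbb R^n$ on eigenvectors of $F_kF_k^*$ belonging to its $\lceil n/2\rceil$ smallest eigenvalues. Let $\Xi\in\mathbb R^{n\times M_0}$ contain the standardized scores of the copies of $e_k$ along $\varphi_{k1},\dots,\varphi_{kM_0}$. Where $v_{km}=0$, we fill the column with independent standard normals. Then $\Xi$ is a standard Gaussian matrix independent of $(G_l)_{l\ne k}$ and $Q_0$. Put $\Gamma=Q_0\Xi$.

Condition on $(G_l)_{l\ne k}$. The singular values of $\Gamma$ are those of a standard Gaussian $\lceil n/2\rceil\times M_0$ matrix. With probability at least $1-2e^{-t}$ they are all within $\sqrt{M_0}+\sqrt{2t}$ of $\lceil n/2\rceil^{1/2}$ \citep[Theorem II.13]{DS2001}. For large $C_*$ this gives
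\begin{equation}\label{eq:E2}
(n/4)I\preceq\Gamma^\top\Gamma\preceq nI .
\end{equation}
Under the same conditioning, and when $\|G_l\|_{\HS}^2\le2$ for $l\ne k$, apply Lemma~\ref{lem:dev} to the elements $G_l^*Q_0\xi/\sqrt2$ with $\xi\sim N(0,I_n)$. The $M_0$ columns of $\Xi$ serve as the copies of $\xi$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:E3}
\big|\|\Gamma^\top f\|-\sqrt{M_0}\,\|Q_0f\|\big|\le c_0\sqrt{2t}\,|h|_1\qquad\text{for all }f=\textstyle\sum_{l\ne k}G_lh_l .
\end{equation}

Finally fix $(j,k)$. Let $W$ be the matrix chosen in Step 2, or zero if there is none, and put $H=W-(\tr W/n)I$. Then $\tr H=0$, $\|H\|_{\op}\le1$ and $\|H\|_{\HS}^2\le\tr W^2\le M$. Decompose the residual as
\[
Z=\Theta+E_j,\qquad\Theta=G_k\sB^*+F,\qquad F=\sum_{l\in J}G_l(\sB_{jl}-\hat D_l)^* .
\]
The triple $(M,H,\Theta)$ is a function of $(G_l)_{l\ne j}$ and the auxiliary half, so it is independent of $E_j$. Given this triple, $\tr(\Theta^*HE_j)$ is centered normal with variance at most $\|H\Theta\|_{\HS}^2/n$. Also, $\tr(E_j^*HE_j)$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are the products of the eigenvalues of $H$ with the numbers $v_{jm}/n$, and they sum to zero. By Lemma~\ref{lem:chi}, with probability at least $1-4e^{-t}$,
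\begin{equation}\label{eq:E4}
|\tr(\Theta^*HE_j)|\le\sqrt{2t/n}\,\|H\Theta\|_{\HS},\qquad|\tr(E_j^*HE_j)|\le2(\sqrt{Mt}+t)/n .
\end{equation}

The total failure probability is at most $(5p^2+5p+2)e^{-t}\le\delta$. From now on we assume $\mathcal E$ and \eqref{eq:E1}--\eqref{eq:E4} for all nodes and pairs.

\medskip\noindent\emph{Part 2: Step 2 is feasible for a non-edge.}
Let $k\notin\sN_j$. Then $j\notin\sN_k$, so $\mu_k=\sum_{l\in J}\sB_{kl}g_l$. In this part only, take
\[
A_l=\sB_{kl},\qquad W=\Gamma\Gamma^\top/n,\qquad Q=(M_0/M)Q_0 .
\]
Then $U=E_k$, and \eqref{eq:C1} follows from \eqref{eq:E2} and $M_0\le M$.

To check \eqref{eq:C2}, take a unit vector $h\in\HH$ and put
\[
w=\big(\sqrt{v_{km}}\langle\varphi_{km},h\rangle\big)_{m\le M_0},\qquad
\zeta=\sqrt{\sigma_{k,M_0+1}}+\sqrt{2/n}+2c_0\sqrt{t/n}.
\]
The norm $\|Q_0F_k\|_{\op}$ is singular value number $\lfloor n/2\rfloor+1$ of $F_k$. Since $\E\|\mu_k\|^2\le1$, Lemma~\ref{lem:dev}(b) bounds it by $\sqrt{2/n}+c_0\sqrt{t/n}$. Likewise, the data operator of $e_k^>$ has operator norm at most $\sqrt{\sigma_{k,M_0+1}}+c_0\sqrt{t/n}$. Hence
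\[
\|Q_0G_kh-n^{-1/2}\Gamma w\|\le\zeta .
\]
With \eqref{eq:E2} and $\Gamma^\top=\Gamma^\top Q_0$, this yields
\[
\|G_kh\|_W=n^{-1/2}\|\Gamma^\top Q_0G_kh\|\ge\|w\|/4-\zeta,\qquad\|G_kh\|_Q\le\|w\|+\zeta .
\]
Inequality \eqref{eq:dev} for $e_k$ also gives $\|Uh\|\le\|w\|+\zeta$. Therefore
\[
\|Uh\|^2+\|G_kh\|_Q^2\le2\big(4\|G_kh\|_W+5\zeta\big)^2\le64\|G_kh\|_W^2+100\zeta^2 .
\]
By \eqref{eq:Mcond}, $\zeta^2\le C(\hat\sigma_{k,M+1}+\psi)$. So \eqref{eq:C2} holds if $c_1$ is large.

For the balance constraints, divide \eqref{eq:E3} by $\sqrt n$:
\[
\big|\|f\|_W-\sqrt\alpha\,\|f\|_Q\big|\le c_0\sqrt{2t/n}\,|h|_1 .
\]
This gives \eqref{eq:C3} when $c_1\ge4c_0^2$. Since $\|f\|_Q\le\sqrt2\,|h|_1$ by \eqref{eq:E1}, it also gives
\[
|\langle f,(W-\alpha Q)f\rangle|\le C\,\frac{\sqrt{Mt}+t}{n}\,|h|_1^2 .
\]
Polarization with $f=G_lh\pm G_{l'}h'$, for unit vectors $h,h'$, proves \eqref{eq:C4} in the semidefinite version. We fix $c_1\ge2$ so large that these constraints hold even with $c_1/2$ in place of $c_1$. This leaves the slack $1/n$ used in Section~\ref{sec:opt}.

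\medskip\noindent\emph{Part 3: the preliminary fit.}
Let $(j,k)$ now be arbitrary, and put $\rho^2=L\sqrt{t/n}\le1$. For $|D|_1\le2RL$, let $\Theta(D)$ and $\Theta'(D)$ be the data operators, on the two halves, of
\[
\sum_{l\ne j}\sB_{jl}g_l-\sum_{l\in J}D_lg_l .
\]
Thus $\Theta=\Theta(\hat D)$, and the objective of Step 1 is $\|\Theta'(D)+E_j'\|_{\HS}^2$. Comparing its values at $\hat D$ and $D$, and using \eqref{eq:E1},
\[
\|\Theta'(\hat D)\|_{\HS}^2\le\|\Theta'(D)\|_{\HS}^2+8RL\sqrt{10t/n}+1/n .
\]
By Lemma~\ref{lem:dev}(a), $\|\Theta(D)\|_{\HS}$ and $\|\Theta'(D)\|_{\HS}$ are both within $3c_0R\rho^2$ of the same population norm, uniformly in $D$. Consequently
\begin{equation}\label{eq:fit}
\|\Theta\|_{\HS}\le\|\Theta(D)\|_{\HS}+CR\rho\qquad\text{for all }|D|_1\le2RL .
\end{equation}

\medskip\noindent\emph{Part 4: the statistic.}
If Step 2 reports infeasibility, then $k$ is selected, and $k\in\sN_j$ by Part 2. Otherwise let $(W,Q,A)$ be the chosen point, and put
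\[
x=\|G_k\sB^*\|_W,\qquad u=\|U\sB^*\|_{\HS}.
\]
Multiply \eqref{eq:C2} by $\sB$ on the left and $\sB^*$ on the right, take the trace, and use \eqref{eq:eig}. This gives
\begin{equation}\label{eq:ux}
u^2+\|G_k\sB^*\|_Q^2\le64x^2+C\eta .
\end{equation}
For each fixed $A$, the operator $U\sB^*$ is the data operator of $\sB g_k-\sum_{l\in J}\sB A_lg_l$. By \eqref{eq:Delta}, this element has second moment at least $\Delta_{jk}$. The norms of its coefficients sum to at most $2RL$. Since Lemma~\ref{lem:dev}(a) is uniform in the coefficients, $\sqrt{\Delta_{jk}}\le u+2c_0RL\sqrt{t/n}$. Hence
\begin{equation}\label{eq:signal}
\Delta_{jk}\le128x^2+C\eta .
\end{equation}

The choice $D_l=\sB_{jl}+\sB A_l$ has $|D|_1\le2RL$ and $\Theta(D)=U\sB^*$. So \eqref{eq:fit} gives $\|\Theta\|_{\HS}\le u+CR\rho$. Apply \eqref{eq:C3} to $h_l=(\sB_{jl}-\hat D_l)^*\phi_m$, sum over $m$, and use \eqref{eq:mink}. We obtain
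\[
\|F\|_W^2\le2\alpha\|F\|_Q^2+9c_1R^2\psi,\qquad\text{where}\quad\|F\|_Q\le\|\Theta\|_{\HS}+\|G_k\sB^*\|_Q .
\]
By \eqref{eq:Mcond}, $\alpha\rho^2=(\sqrt{Mt}/n)\sqrt{ML^2/n}\le\psi$. These bounds and \eqref{eq:ux} imply
\begin{equation}\label{eq:nuis}
\alpha\|\Theta\|_{\HS}^2+\|F\|_W^2\le C(\alpha x^2+\eta).
\end{equation}

Now expand $T=\tr(Z^*HZ)$ with $Z=\Theta+E_j$. Use \eqref{eq:E4}, the bound $\|H\Theta\|_{\HS}\le\|\Theta\|_W+\alpha\|\Theta\|_{\HS}$, and $2ab\le a^2/2+2b^2$. The result is
\begin{equation}\label{eq:Tbound}
\big|T-\|\Theta\|_W^2\big|\le\tfrac12\|\Theta\|_W^2+2\alpha\|\Theta\|_{\HS}^2+10\psi .
\end{equation}

If $k\notin\sN_j$, then $x=0$, $\Theta=F$ and $\eta=R^2\psi$. Inequalities \eqref{eq:nuis} and \eqref{eq:Tbound} give $T\le CR^2\psi$. We take $c_2$ to be this constant, so $k$ is not selected.

In general $\|\Theta\|_W^2\ge x^2/2-\|F\|_W^2$, and the same two inequalities give $T\ge x^2/4-C(\alpha x^2+\eta)$. This constant $C$ does not depend on $C_*$, while $\alpha\le1/C_*$. For large $C_*$, \eqref{eq:signal} therefore yields
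\[
T\ge x^2/8-C\eta\ge\Delta_{jk}/1024-C'\eta
\]
with a universal $C'$. This exceeds $c_2R^2\psi$ once $\Delta_{jk}$ is a large enough multiple of $\eta$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:adapt}}\label{app:upper}

For Theorem~\ref{thm:fixed}, take $M_{0k}=M_k=M$. Condition \eqref{eq:Mcond} follows from \eqref{eq:eig} and $n\ge CL^2(M+t)$, and Proposition~\ref{prop:main} gives the result.

For Theorem~\ref{thm:adapt}, define the deterministic integers
\[
M_{0k}=\min\{M\ge1:\sigma_{k,M+1}\le(1+2c_0)^2\psi(M)\},\qquad
M_{1k}=\min\{M\ge1:\sigma_{k,M+1}\le\psi(M)\}.
\]
On $\mathcal E$, \eqref{eq:eig} gives $M_{0k}\le\hat M_k\le M_{1k}$. Hence
\[
\sigma_{k,\hat M_k+1}\le\sigma_{k,M_{0k}+1}\le(1+2c_0)^2\psi(\hat M_k).
\]
By Lemma~\ref{lem:crit}, either $M_{1k}=1$ or $M_{1k}\psi(M_{1k})\le2$. In the second case $M_{1k}\le2n/(L^2t)\le n/L^2$ and $M_{1k}\le(2n)^{2/3}$. In both cases \eqref{eq:Mcond} holds when $n\ge CL^2t$ with $C$ large. Finally, again by Lemma~\ref{lem:crit},
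\[
\eta_{jk}\le CR^2\psi(M_{1k})\le2CR^2\min_M\{\sigma_{k,M+1}+\psi(M)\}.
\]
Proposition~\ref{prop:main} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

(a) Put $\epsilon=1/10$. Let $M$ be the index of Lemma~\ref{lem:crit} for $\bar\sigma$ and the function $m\mapsto(\sqrt{m\ell}+\ell)/n$. Let $\psi$ be the value of this function at $M$, and put $\lambda=\psi/2$ and $a=\epsilon\sqrt\psi$. Then $\lambda\le\bar\sigma_M\le1/M$ and $\psi\ge\Delta^*(1)/2$.

Let $g_1=y\phi_1$, and let $g_k=\sqrt\lambda\sum_{m\le M}x_{km}\phi_m$ for $k\ge2$. Under $P_0$ all scores are independent standard normals. For the alternative, draw $k$ uniformly from $\{2,\dots,p\}$ and $v$ uniformly from $\{\pm M^{-1/2}\}^M$. Set $\operatorname{Cov}(x_k,y)=av$ and leave the other covariances unchanged. The only edge is $\{1,k\}$, and
\[
\|\sB_{1k}\|_{\HS}=a/\sqrt\lambda\le1,\qquad\|\sB_{k1}\|_{\HS}=a\sqrt\lambda\le1,\qquad\Delta_{1k}=\epsilon^2\psi .
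\]
All these laws belong to $\mathcal P(\bar\sigma,1)$.

Let $v'$ be an independent copy of $v$. We use Lemma~\ref{lem:mehler} and the inequality $(1-z)^{-1}\le e^{2|z|}$ for $|z|\le1/2$. The chi-square divergence between the mixture and the null law of the sample satisfies
\[
\chi^2=\frac{\E(1-a^2\langle v,v'\rangle)^{-2n}-1}{p-1}\le\frac{\E\exp(4na^2|\langle v,v'\rangle|)}{p-1}.
\]
If $M\le\ell$, then $na^2\le2\epsilon^2\ell$ and the last expectation is at most $p^{8\epsilon^2}$. If $M>\ell$, then $na^2\le2\epsilon^2\sqrt{M\ell}$. The inequality $\E e^{z|\langle v,v'\rangle|}\le2e^{z^2/(2M)}$ then bounds the expectation by $2p^{32\epsilon^4}$.

For large $p$ the total variation distance is thus at most $1/3$. So either $\hat\sN_1\ne\emptyset$ with probability at least $1/3$ under $P_0$, or $\hat\sN_1=\emptyset$ with probability at least $1/3$ under one of the alternatives.

\medskip
(b) The last sentence proves (b) with $\Delta^*(1)$ in place of $\Delta^*(L)$. Lemma~\ref{lem:conf} with $d=\infty$ provides a second mixture, with $\Delta_{12}\ge cL^2\ell/n$ and $\chi^2\le Cp^{-1/5}$. The same argument proves (b) with $L^2\ell/n$ in place of $\Delta^*(L)$. It remains to note that $\Delta^*(L)\le2\max\{\Delta^*(1),L^2\ell/n\}$.\qed

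\subsection{Proof of Theorem~\ref{thm:lowdeg}}\label{app:lowdeg}

Take $P_0$ and the prior from Lemma~\ref{lem:conf}. For a polynomial $f$ of degree at most $d$,
\[
\bar\E f-\E_0f=\E_0\big[(\bar{\mathcal L}^{\le d}-1)(f-\E_0f)\big].
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:conf} give the claim.\qed

\section{Useful Lemmas}

We use the following case of Minkowski's inequality:
\begin{equation}\label{eq:mink}
\sum_m\Big(\sum_l\|D_l^*\phi_m\|\Big)^2\le|D|_1^2 .
\end{equation}

\begin{lemma}\label{lem:dev}
There is a universal constant $c_0$ with the following property. Let $x_1,\dots,x_q$ be jointly Gaussian centered elements of $\HH$ with $\E\|x_l\|^2\le1$. Let $X_l$ be their data operators for $N$ independent copies, and let $t\ge\max\{1,\log q\}$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:dev}
\Big|\Big\|\sum_lX_lh_l\Big\|-\Big(\Var\sum_l\langle x_l,h_l\rangle\Big)^{1/2}\Big|\le c_0\sqrt{t/N}\,|h|_1\qquad\text{for all }h\in\HH^q .
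\end{equation}
On this event:
\begin{enumerate}
\item[(a)] for all Hilbert--Schmidt families $D$, the norm $\|\sum_lX_lD_l^*\|_{\HS}$ is within $c_0\sqrt{t/N}\,|D|_1$ of $(\E\|\sum_lD_lx_l\|^2)^{1/2}$;
\item[(b)] for all $l,m$, the $m$th singular value of $X_l$ is within $c_0\sqrt{t/N}$ of the square root of the $m$th covariance eigenvalue of $x_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Theorem 1.4 of \citet{Liaw2017}. For a standard Gaussian matrix $\Xi$ with $N$ rows, a standard Gaussian vector $\xi$ and a bounded set $\mathcal T$, it states that with probability at least $1-e^{-t}$,
\[
\sup_{z\in\mathcal T}\big|\|\Xi z\|-\sqrt N\|z\|\big|\le C\Big(\E\sup_{z\in\mathcal T}\langle\xi,z\rangle+\sqrt t\sup_{z\in\mathcal T}\|z\|\Big).
\]
Suppose first that the $x_l$ are finite dimensional. Write $x_l=S_l^*\xi$ with $\|S_l\|_{\HS}\le1$, and take $\mathcal T=\{\sum_lS_lh_l:|h|_1\le1\}$. This set has radius at most one. Each $\|S_l^*\xi\|$ is a $1$-Lipschitz function of $\xi$ with mean at most one. Hence
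\[
\E\sup_{z\in\mathcal T}\langle\xi,z\rangle=\E\max_l\|S_l^*\xi\|\le1+\sqrt{2\log q},
\]
which proves \eqref{eq:dev}. In general, restrict the $h_l$ to the span of $\phi_1,\dots,\phi_K$. The corresponding events decrease in $K$, and their intersection implies \eqref{eq:dev} by continuity.

For (a), apply \eqref{eq:dev} to $h_l=D_l^*\phi_m$, then use the triangle inequality in $\ell_2$ over $m$ and \eqref{eq:mink}. Part (b) follows from \eqref{eq:dev} and the min-max formula for singular values.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\xi_i$ be independent standard normals, and let $(a_i)$ be an absolutely summable real sequence. With probability at least $1-e^{-t}$,
\[
\sum_ia_i(\xi_i^2-1)\le2\|a\|_2\sqrt t+2\|a\|_\infty t .
\]
In particular, for $t\ge1$, a centered Gaussian element $x$ satisfies $\|x\|^2\le5t\,\E\|x\|^2$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
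For nonnegative weights this is Lemma 1 of \citet{LM2000}. Their Chernoff argument also covers signed weights, because $\log\E e^{z(\xi_1^2-1)}\le z^2/(1-2|z|)$ for all $|z|<1/2$.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $(\sigma_m)$ be non-increasing with $0\le\sigma_m\le1/m$. Let $\psi(m)=a+b\sqrt m$ with $a>0$ and $b\ge0$, and put $M=\min\{m\ge1:\sigma_{m+1}\le\psi(m)\}$. Then
\[
\psi(M)/2\le\inf_{m\ge1}\{\sigma_{m+1}+\psi(m)\}\le2\psi(M).
\]
If $M\ge2$, or if $\sigma_1=1$ and $\psi(1)\le2$, then also $\psi(M)/2\le\sigma_M\le1/M$.
\end{lemma}

\begin{proof}
If $M\ge2$, minimality gives $\sigma_M>\psi(M-1)\ge\psi(M)/2$. This proves the last claim, whose case $M=1$ is immediate. For $m<M$ we have $\sigma_{m+1}\ge\sigma_M$, and for $m\ge M$ we have $\psi(m)\ge\psi(M)$. These give the lower bound on the infimum, and $m=M$ gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:mehler}
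Consider a centered Gaussian vector with two blocks, identity marginal covariances and cross-covariance $uw^\top$, where $0<\|u\|\|w\|<1$. Let $\mathcal L_{u,w}$ be the likelihood ratio of $N$ independent copies with respect to the standard Gaussian law. Its Hermite components of odd degree vanish. The components of degree $2i$ of $\mathcal L_{u,w}$ and $\mathcal L_{u',w'}$ have inner product
\[
\binom{N+i-1}{i}\varrho^i,\qquad\varrho=\langle u,u'\rangle\langle w,w'\rangle .
\]
In particular, $\E_0[\mathcal L_{u,w}\mathcal L_{u',w'}]=(1-\varrho)^{-N}$.
\end{lemma}

\begin{proof}
Let $\mathsf h_i$ be the orthonormal Hermite polynomials, and let $\bar u,\bar w$ be the normalized vectors. By Mehler's formula, the likelihood ratio of one copy $(x,z)$ is
\[
\sum_{i\ge0}(\|u\|\|w\|)^i\,\mathsf h_i(\langle\bar u,x\rangle)\,\mathsf h_i(\langle\bar w,z\rangle).
\]
Term $i$ has Hermite degree $2i$. Since $\E_0[\mathsf h_i(\langle\bar u,x\rangle)\mathsf h_i(\langle\bar u',x\rangle)]=\langle\bar u,\bar u'\rangle^i$, the $i$th terms for $(u,w)$ and $(u',w')$ have inner product $\varrho^i$. Multiply over the copies, and count the ways of writing $i$ as an ordered sum of $N$ nonnegative integers.
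\end{proof}

\begin{lemma}\label{lem:conf}
Let $p\ge\max\{C,n^3\}$, $n\ge L^2\ell$ and $d\in[1,\infty]$. Put $\psi_d(m)=L^2\ell(1+\sqrt{m/d})/n$. There are a law $P_0\in\mathcal P(\bar\sigma,L)$ with empty graph and a prior on laws in $\mathcal P(\bar\sigma,L)$ with $\Delta_{12}\ge c\inf_m\{\bar\sigma_{m+1}+\psi_d(m)\}$ such that
\[
\E_0(\bar{\mathcal L}^{\le d}-1)^2\le Cp^{-1/5}.
\]
Here $\bar{\mathcal L}$ is the likelihood ratio of the mixture for $2n$ observations, $\bar{\mathcal L}^{\le d}$ is its orthogonal projection on polynomials of degree at most $d$, and $\bar{\mathcal L}^{\le\infty}=\bar{\mathcal L}$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $M$ be the index of Lemma~\ref{lem:crit} for $\bar\sigma$ and $\psi_d$. Put $\psi=\psi_d(M)$, $\epsilon=1/10$ and
\[
\lambda=\psi/2,\qquad a=\epsilon\sqrt\psi/L,\qquad b=\epsilon\sqrt{\ell/n},\qquad r=\lfloor L\sqrt{n/\ell}\rfloor .
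\]
Then $\lambda\le\bar\sigma_M\le1/M$, so $ML^2\ell/n\le M\psi\le2$. It follows that
\begin{equation}\label{eq:par}
1\le r\le n,\qquad\frac{\epsilon L}{2}\le rb\le\epsilon L,\qquad rb^2\le\epsilon^2,\qquad ra^2\le2\epsilon^2\sqrt{ML^2\ell/n}\le3\epsilon^2 .
\end{equation}
Let $g_1=y\phi_1$, $g_2=\sqrt\lambda\sum_{m\le M}x_m\phi_m$, and $g_l=z_l\phi_1$ for $l\ge3$. Under $P_0$ the scores are independent standard normals. For the prior, draw $v$ uniformly from $\{\pm M^{-1/2}\}^M$ and, independently, a uniform $r$-subset $S$ of $\{3,\dots,p\}$. Give the blocks $(y,x)$ and $z$ identity covariances and cross-covariance $uw^\top$, where $u=(b,av)$ and $w=\mathbf 1_S$. The marginal law of each node is the same as under $P_0$, and it satisfies the moment and eigenvalue bounds.

\medskip\noindent\emph{Regression operators.} Put $\gamma=1-r(a^2+b^2)\ge0.96$. The precision matrix of the scores is
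\[
\Omega=I+\frac1\gamma\begin{pmatrix}r\,uu^\top&-uw^\top\\-wu^\top&(a^2+b^2)ww^\top\end{pmatrix}.
\]
The operator $\sB_{jk}$ has matrix $-\Omega_{jj}^{-1}\Omega_{jk}$, multiplied by $\sqrt\lambda$ if $j=2$ and divided by $\sqrt\lambda$ if $k=2$. It vanishes exactly on the non-edges. We have $\Omega_{jj}\succeq I$ and $a/\sqrt\lambda=\sqrt2\,\epsilon/L$. By \eqref{eq:par}, the quantity $\gamma\sum_k\|\sB_{jk}\|_{\HS}$ is therefore at most
\begin{align*}
rab/\sqrt\lambda+rb&\le\sqrt2\,\epsilon^2+\epsilon L&&\text{for }j=1,\\
\sqrt\lambda\,(rab+ra)&\le\sqrt2\,L\,ra^2/\epsilon\le3\sqrt2\,\epsilon L&&\text{for }j=2,\\
b+a/\sqrt\lambda+r(a^2+b^2)&\le\epsilon+\sqrt2\,\epsilon+4\epsilon^2&&\text{for }j\in S .
\end{align*}
Each bound is less than $\gamma L$, and the other nodes are isolated. Each single term $\gamma\|\sB_{jk}\|_{\HS}$ is at most one of $rab/\sqrt\lambda$, $b$, $a/\sqrt\lambda$ and $a^2+b^2$, because $\lambda\le1$. All four are less than $\gamma$. So the law belongs to $\mathcal P(\bar\sigma,L)$.

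\medskip\noindent\emph{Signal.} The covariance of $(y,x)$ given $z$ is $I-r\,uu^\top$. Hence
\[
\Delta_{12}=\frac{(rab)^2}{1-ra^2}\ge\frac{\epsilon^4\psi}{4},
\]
and Lemma~\ref{lem:crit} gives the stated lower bound.

\medskip\noindent\emph{Likelihood ratio.} For two independent draws from the prior, put $K=|S\cap S'|$. The overlap in Lemma~\ref{lem:mehler} is $\varrho=K(b^2+a^2\langle v,v'\rangle)$. Khintchine's inequality gives $(\E|\langle v,v'\rangle|^i)^{1/i}\le\min\{1,\sqrt{i/M}\}$. For $i\le d$ we thus have $\E|\varrho|^i\le\E(K\theta)^i$, where
\[
\theta=b^2+a^2\min\{1,\sqrt{d/M}\}\le3\epsilon^2\ell/n .
\]
Since $K\theta\le r(a^2+b^2)\le1/2$, Lemma~\ref{lem:mehler} yields
\[
\E_0(\bar{\mathcal L}^{\le d})^2=\sum_{0\le i\le d/2}\binom{2n+i-1}{i}\E\varrho^i\le\E(1-K\theta)^{-2n}\le\E\exp(12\epsilon^2\ell K).
\]
The variable $K$ is hypergeometric. Its moment generating function is at most that of a binomial variable with parameters $r$ and $r/(p-2)$ \citep[Theorem 4]{Hoeffding1963}. As $r\le n\le p^{1/3}$, the last expectation is at most
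\[
\exp\Big(\frac{r^2p^{0.12}}{p-2}\Big)\le\exp(3p^{-1/5}).
\]
Since $\E_0\bar{\mathcal L}^{\le d}=1$, the lemma follows.
\end{proof}

\end{document}
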